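# How much importance can a variable borrow from its correlates? Bounds for forests on Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mean Decrease Impurity (MDI) importance credits variables that are only correlated with those on which the output depends. We ask how large this credit can be over all ways of growing the trees. We consider population variance decreases, threshold splits and Gaussian inputs, and write $R$ for the multiple correlation of one input with the others.

If the regression function does not depend on that input, its worst-case share of the variance of the regression function lies between $R^2$ and $R^2+CR^3$. The constant $C$ is absolute: it does not depend on the function, the dimension, the depth or the splitting rule. The same bounds hold for the joint share of all other inputs when the function depends on that input alone. The worst case is exactly $R^2$ in the first situation for linear functions when $R^2\le\sqrt3/2$, and in the second for monotone functions and every $R$.

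Finally, for linear models with nonnegative coefficients and nonnegative partial correlations, we determine all importance vectors that fully developed forests can produce. They form the convex hull of the sequential sums of squares.

## 1 Motivation

Louppe et al. (2013) proved that, in an infinite ensemble of fully developed totally randomized trees on categorical inputs, the variables of zero MDI importance are exactly the irrelevant ones. Irrelevance is a strong requirement. A variable that plays no part in the regression function, but is correlated with one that does, is typically relevant and collects importance. The same authors observed that the division of importance between such variables changes with the splitting rule.

This leaves a quantitative question. If the rule is free to choose the splits, how far can it move the importances? In particular, can a weakly correlated proxy collect a large share?

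In a multiway tree, each variable is tested once per branch. With threshold splits, a proxy can be tested arbitrarily often, and a split on another variable can make it informative again. Its gains could therefore accumulate with depth. We show that, for Gaussian inputs, their total is controlled by the squared multiple correlation alone.

Section 2 gives the setting and earlier results. Section 3 treats arbitrary regression functions, and Section 4 gives exact bounds for monotone and linear ones. Section 5 describes all attainable importances in positively dependent linear models. Section 6 gives examples. Proofs are in the appendices.

## 2 Background

### 2.1 Trees, forests and importances

Let $V=\{1,\dots,p\}$ with $p\ge2$, and let $X\sim N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. We write $X_A$ for the inputs indexed by $A\subseteq V$, and $X_{-m}$ for all inputs but $X_m$. The output $Y$ has finite variance, and $f=E[Y\mid X]$. The multiple correlation $R_m\in[0,1)$ is defined by
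$$R_m^2=\operatorname{Var}E[X_m\mid X_{-m}].$$

A *tree* is a finite binary tree in which each internal node $t$ compares one input $X_{j(t)}$ with a threshold. Larger values go to the right child $t_R$ and the others to $t_L$. Every node has probability $p(t)>0$. The impurity is $i(t)=\operatorname{Var}(Y\mid X\in t)$, and
$$\operatorname{Imp}(X_A)=\sum_{t:\,j(t)\in A}\big[p(t)i(t)-p(t_L)i(t_L)-p(t_R)i(t_R)\big].$$
The splits may be chosen in any way, including greedily from a sample. Only the evaluation of the decreases uses the true distribution. The importances add up to $\operatorname{Var}f-\operatorname{Res}$, where
$$\operatorname{Res}=\sum_{l\text{ leaf}}p(l)\operatorname{Var}(f\mid X\in l).$$

A *forest* is a probability distribution on trees, over which $\operatorname{Imp}$ and $\operatorname{Res}$ are averaged. An importance vector is *attainable by fully developed forests* if it is the limit of the importance vectors of a sequence of forests with $\operatorname{Res}\to0$.

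Put $S(A)=\operatorname{Var}E[f\mid X_A]$. The unnormalized first-order and total Sobol indices of $X_m$ are $S_m=S(\{m\})$ and $S_m^{\rm tot}=S(V)-S(V\setminus\{m\})$. Each ordering $\pi$ of $V$ has a *sequential vector* $x^\pi$, given by
$$x^\pi_{\pi_k}=S(\{\pi_1,\dots,\pi_k\})-S(\{\pi_1,\dots,\pi_{k-1}\}).$$

### 2.2 Earlier results

For the variance impurity, the formula of Louppe et al. (2013, Appendix I) is the average of the vectors $x^\pi$, and hence a Shapley value (see Sutera et al., 2021). Louppe (2014) and Sutera (2019) study what changes with binary splits.

For continuous inputs, the closest work is that of Scornet (2023). He identifies the limiting MDI when the regression function is additive over independent inputs or independent groups, and shows by examples that the MDI varies from tree to tree under dependence or interaction. Soonaye et al. (2026) obtain finite-depth formulas and bounds for linear models with independent inputs.

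The effect of correlation on forest importances has been studied by simulation (Strobl et al., 2008). Raskutti et al. (2026) show by example that a conditionally null variable can have positive MDI. Durst et al. (2026) quantify a selection bias among correlated inputs, for stumps and an output independent of the inputs. We know of no earlier bound on the importance of a proxy that vanishes with the correlation uniformly over trees and regression functions.

Two Gaussian inequalities are related to our question. That of Gebelein (1941) gives $\operatorname{Var}E[g(X_{-m})\mid X_m]\le R_m^2\operatorname{Var}g$. It covers trees that make all their splits on $X_m$ before any other split. The symmetric strong data processing inequality (Liu et al., 2017; Hadar et al., 2019) allows alternation. Its bound, however, is proportional to the information revealed about the inputs, which grows without limit with depth.

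## 3 Borrowed importance for an arbitrary regression function

**Theorem 1.** *There is an absolute constant $C$ such that, for every $p$, $\Sigma$, $m$, square-integrable $f$ and forest:*

*(a) if $f$ is a function of $X_{-m}$, then $\operatorname{Imp}(X_m)\le(R_m^2+CR_m^3)\operatorname{Var}f$;*

*(b) if $f$ is a function of $X_m$, then $\operatorname{Imp}(X_{-m})\le(R_m^2+CR_m^3)\operatorname{Var}f$.*

*In each case, for every $\Sigma$ and $m$, there are a nonconstant linear $f$ and a sequence of trees along which the left side tends to $R_m^2\operatorname{Var}f$.*

*Proof.* See Appendix B. ∎

No smoothness of $f$ and no balance of the splits is assumed. To leading order in $R_m$, alternating between variables does not increase the worst case beyond Gebelein's bound.

The idea of the proof is to fix the variables on which $f$ depends. What remains of the tree is a sequence of measurements of a Gaussian vector with unknown mean, and their Fisher informations add up to at most one. We charge each impurity decrease to this budget, up to a remainder that has a budget of its own.

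The two parts together bound the importance of any variable.

**Corollary 2.** *Let $\varepsilon_m=(R_m^2+CR_m^3)^{1/2}$. For every square-integrable $f$ and every forest,*
$$\sqrt{S_m}-\varepsilon_m\sqrt{\operatorname{Var}f}-\sqrt{\operatorname{Res}}\ \le\ \sqrt{\operatorname{Imp}(X_m)}\ \le\ \sqrt{S_m^{\rm tot}}+\varepsilon_m\sqrt{\operatorname{Var}f}.$$
*On neither side can $\varepsilon_m$ be replaced by a number smaller than $R_m$.*

*Proof.* See Appendix C. ∎

For independent inputs and additive $f$, the two sides meet as $\operatorname{Res}\to0$, giving the limit found by Scornet (2023). The corollary shows how stable that limit is under correlation and interaction. Both results extend to the Gini impurity and to Gaussian copulas (Appendix H).

## 4 Exact bounds for monotone and linear functions

Our proof gives a large constant $C$, so Theorem 1 is informative for weak correlation. In two cases we remove the error term.

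**Theorem 3.** *If $f$ is a monotone function of $X_m$, then, for every $\Sigma$ and every forest,*
$$\operatorname{Imp}(X_{-m})\le R_m^2\operatorname{Var}f.$$

*Proof.* See Appendix D. ∎

This limits masking. If $f$ is nonconstant and $R_m^2<1/2$, every fully developed forest gives $X_m$ more importance than all its proxies together, however many there are.

**Theorem 4.** *If $f$ is a linear function of $X_{-m}$ and $R_m^2\le\sqrt3/2$, then, for every forest,*
$$\operatorname{Imp}(X_m)\le R_m^2\operatorname{Var}f.$$

*Proof.* See Appendix E. ∎

The condition allows multiple correlations up to $0.93$, with no restriction on signs. By the last statement of Theorem 1, both bounds are optimal.

## 5 Attainable importances in positively dependent linear models

Under a sign condition, we can bound all groups of variables at once.

**Theorem 5.** *Let $f=\beta^\top X$ with all $\beta_j\ge0$, and suppose that $K=\Sigma^{-1}$ has nonpositive off-diagonal entries. Then every forest satisfies $\operatorname{Imp}(X_A)\le S(A)$ for all $A\subseteq V$. The set of importance vectors attainable by fully developed forests is exactly*
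$$\Big\{x\in\mathbb R^p:\ \sum_{j\in A}x_j\le S(A)\text{ for all }A,\ \ \sum_{j\in V}x_j=S(V)\Big\}=\operatorname{conv}\{x^\pi\}.$$
*In particular, the attainable importances of $X_m$ form the interval*
$$[S_m^{\rm tot},S_m]=\big[\beta_m^2/K_{mm},\ (\Sigma\beta)_m^2\big].$$

*Proof.* See Appendix F. ∎

The condition on $K$ says that all partial correlations are nonnegative. It holds for equicorrelated and first-order autoregressive designs with nonnegative correlation, and for independent blocks of these. It is enough that the hypotheses hold after changing the signs of some inputs.

In these models, every fully developed forest reports a weighted average of the classical sequential decompositions of the explained variance. Greedy selection, feature subsampling and random thresholds affect only the weights. The formula of Louppe et al. corresponds to equal weights.

## 6 Illustrations

### 6.1 A benchmark design

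Strobl et al. (2008) use four inputs with pairwise correlation $0.9$ and coefficients $(5,5,2,0)$, together with eight independent inputs with coefficients $(-5,-5,-2,0,\dots,0)$. Theorem 5 applies after three sign changes and gives the following ranges, rounded to two decimals.

| Input | Coefficient | Attainable importances |
|---|---|---|
| $X_1,X_2$ | $5$ | $[3.30,\ 127.69]$ |
| $X_3$ | $2$ | $[0.53,\ 121]$ |
| $X_4$ | $0$ | $[0,\ 116.64]$ |
| $X_5,X_6$ | $-5$ | $25$ |
| $X_7$ | $-2$ | $4$ |
| $X_8,\dots,X_{12}$ | $0$ | $0$ |

The distribution fixes the ranking of the independent inputs. Whether the null input $X_4$ ranks above all of them or receives nothing depends on how the trees are grown.

### 6.2 The role of the assumptions

**Proposition 6.** *Let $p=2$, with correlation $\rho\in(0,1)$.*

*(i) If one split of the form $|X_1|>h$ is allowed, then, for every $\rho$, there are functions $f$ of $X_1$ and trees of depth two for which $\operatorname{Imp}(X_2)/\operatorname{Var}f$ is arbitrarily close to $1$.*

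*(ii) Split $X_1$ at $0$, then split $X_2$ on a grid, then $X_1$ on a grid, and pass to the limit of fine grids. As $\rho\to0$:*

- *for $f=|X_1|$, we have $\operatorname{Imp}(X_2)\sim(1-2/\pi)^2\rho^2$, whereas both sequential values for $X_2$ are $O(\rho^4)$;*
- *for $f=X_1-\rho X_2/2$, we have $\operatorname{Imp}(X_2)\sim(2/\pi-1/2)^2\rho^2$, whereas both sequential values are asymptotic to $\rho^2/4$.*

*Proof.* See Appendix G. ∎

Part (i) shows that Theorem 1 fails when cells need not be convex. Part (ii) shows that alternation can take the importance far outside the range of the sequential values. Thus neither linearity nor the sign condition can simply be dropped from Theorem 5.

## 7 Conclusions

For Gaussian inputs and threshold splits, the worst-case share of importance that a variable can borrow, or lose to its proxies, is $R^2+O(R^3)$, uniformly over regression functions and trees. In positively dependent linear models, the full set of attainable importances is an explicit polytope.

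We have not determined whether Theorem 1 holds with $C=0$. This remains open even for linear $f$ in part (a) when $R_m^2>\sqrt3/2$. Our bounds concern population impurity decreases, so they do not include the importance obtained by fitting noise in a finite sample.

## A Notations and standard facts

We write $E_t$, $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ for moments given $X\in t$, and $\langle g,h\rangle=E[gh]$. When $m$ is fixed, put
$$R=R_m,\qquad \sigma=\sqrt{1-R^2},\qquad s=R/\sigma.$$
We take $f$ centered. Upper bounds on importances need only be proved for single trees.

**Orthogonal expansion.** For an internal node $t$, let $\bar q=p(t_R)/p(t)$, $\bar v=\bar q(1-\bar q)$ and
$$\psi_t=\frac{1_t\,(1_{t_R}-\bar q)}{\sqrt{p(t)\bar v}}.$$
These functions are centered and orthonormal, and
$$\langle g,\psi_t\rangle=\sqrt{p(t)/\bar v}\,\operatorname{Cov}_t(g,1_{t_R})=\sqrt{p(t)\bar v}\,(E_{t_R}g-E_{t_L}g).\tag{1}$$
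By the law of total variance, the weighted impurity decrease at $t$ is $\langle f,\psi_t\rangle^2$. Hence $\operatorname{Imp}(X_A)=\|\Pi_Af\|^2$, where $\Pi_A$ is the orthogonal projection on the span of the $\psi_t$ with $j(t)\in A$. This representation is known; see Agarwal et al. (2023).

**Grid trees.** Given $\pi$, split $X_{\pi_1}$ at all points of $2^{-n}\mathbb Z\cap[-n,n]$, then do the same for $X_{\pi_2}$ in every cell, and so on. By martingale convergence, as $n\to\infty$ the importance vector tends to $x^\pi$ and $\operatorname{Res}\to0$.

**Convex conditioning** (Brascamp and Lieb, 1976). A Gaussian vector $W$ with covariance $\Gamma$, conditioned on a convex set of positive probability, has covariance $\preceq\Gamma$. Applying this to all exponential tilts shows that, under the conditioned law,
$$E\,e^{\lambda^\top(W-EW)}\le e^{\lambda^\top\Gamma\lambda/2}.\tag{2}$$

**Association** (the FKG inequality; Karlin and Rinott, 1980). Consider a density proportional to $e^{-x^\top Kx/2}\prod_jh_j(x_j)$, where $h_j\ge0$ and $K$ has nonpositive off-diagonal entries. Under this density, any two coordinatewise nondecreasing square-integrable functions have nonnegative covariance.

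## B Proof of Theorem 1

We treat both parts at once. Let $V=A\cup B$ be a partition in which one part is $\{m\}$, and let $f$ be a function of $X_B$. We bound $\operatorname{Imp}(X_A)$. If $R=0$, then $X_A$ and $X_B$ are independent in every node, and $\operatorname{Imp}(X_A)=0$ by (1). Assume $R>0$. Below, $C_0,C_1,\dots$ are absolute constants.

The cross-covariance of $X_A$ and $X_B$ has rank one, with canonical correlation $R$. So there are an invertible linear image $Z$ of $X_A$ and a linear function $\xi$ of $X_B$ such that
$$Z\mid X_B\sim N(\xi e_1,I),\qquad\operatorname{Var}\xi=s^2.$$
Write $P_a=N(ae_1,I)$. Each node has the form $\{X_B\in G_t,\ Z\in J_t\}$, with $G_t$ and $J_t$ convex.

For a node with $j(t)\in A$, define the following functions of $a\in\mathbb R$:
$$q(a)=\frac{P_a(J_{t_R})}{P_a(J_t)},\qquad v=q(1-q),\qquad L=\log\frac q{1-q}.$$
Differentiation gives
$$L'(a)=E_a[Z_1\mid J_{t_R}]-E_a[Z_1\mid J_{t_L}],$$
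$$L''(a)=\operatorname{Var}_a(Z_1\mid J_{t_R})-\operatorname{Var}_a(Z_1\mid J_{t_L}).$$
By convex conditioning, $|L''|\le1$. Put
$$F_t=vL'^2,\qquad H_t=v\,(L'^4+L''^2)\,e^{L'^2/128}.$$
Here $F_t$ is the Fisher information of the split about $a$, and $H_t$ will control a remainder.

### B.1 Two budgets

**Lemma 7.** *Fix a value $x$ of $X_B$, and let $\mathcal N_x$ be the set of nodes with $j(t)\in A$ and $x\in G_t$. For all $a,b\in\mathbb R$,*
$$\sum_{t\in\mathcal N_x}P_a(J_t)F_t(a)\le1,\qquad\sum_{t\in\mathcal N_x}P_a(J_t)H_t(b)\le C_1e^{(a-b)^2/2}.$$

*Proof.* Answering all splits on $X_B$ according to $x$ leaves a tree on the values of $Z$. Its internal nodes are $\mathcal N_x$ and its cells are convex. Draw $Z\sim P_b$ and follow it down this tree. Let $M_k$ and $D_k$ be the conditional mean and variance of $Z_1$ given the cell at depth $k$, kept constant after a leaf. Then $0\le D_k\le1$. Until the last step of this proof, all node functions are evaluated at $b$.

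At node $t$, the increment $\Delta M$ of the martingale $M$ has conditional variance $F_t$. The total variance is at most $1$. Since $b$ is arbitrary, this proves the first bound.

The conditional variance of $D_{k+1}$ at $t$ is $vL''^2$. As $1-D_k$ is a nonnegative submartingale,
$$vL''^2\le E[(1-D_{k+1})^2\mid t]-(1-D_k)^2.$$
Summing over the tree gives
$$\sum_tP_b(J_t)\,vL''^2\le1.\tag{3}$$

We next count large increments. Starting from any node, (2) and Doob's inequality show that $M$ ever moves by at least $r/2$ from its current value with probability at most $2e^{-r^2/8}$. This also bounds the probability of a later increment of size at least $r$. For $r\ge4$ the bound is below $1/2$. Restarting after each such increment, we find that their expected number is at most $4e^{-r^2/8}$.

Integrating this estimate over $r\ge4$, and using the variance bound for increments smaller than $4$, shows that
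$$E\sum_k\big(e^{(\Delta M_k)^2/16}-1\big)\tag{4}$$
is at most an absolute constant.

The less likely child of $t$ has conditional probability at least $v$, and entering it gives $|\Delta M|\ge|L'|/2$. Therefore
$$v\,(e^{L'^2/64}-1)\le E\big[e^{(\Delta M)^2/16}-1\mid t\big].$$
Since $|L''|\le1$, we also have $H_t\le vL''^2+C_2\,v\,(e^{L'^2/64}-1)$. By (3) and (4), the path sum $\Lambda=\sum_t1_{J_t}(Z)H_t(b)$ satisfies $E_b\Lambda\le C_0$.

The same argument applies to the subtree at any node, under $P_b$ conditioned on that node. Since
$$\Lambda^2\le2\sum_t1_{J_t}H_t\sum_{t'\text{ at or below }t}1_{J_{t'}}H_{t'},$$
we obtain $E_b\Lambda^2\le2C_0^2$. This step is the classical energy inequality for increasing processes.

Finally, $E_b(dP_a/dP_b)^2=e^{(a-b)^2}$. Cauchy–Schwarz gives $E_a\Lambda\le\sqrt2\,C_0\,e^{(a-b)^2/2}$, which is the second bound. ∎

### B.2 The decrease at one node

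Let $\gamma$ be the density of $N(0,16s^2)$, and let $\tilde H_t=H_t*\gamma$.

**Lemma 8.** *If $s\le1/100$ and $j(t)\in A$, then*
$$|\langle f,\psi_t\rangle|\le s\,E[1_tf^2F_t(\xi)]^{1/2}+C_3s^2\,E[1_tf^2\tilde H_t(\xi)]^{1/2}.$$

*Proof.* Work under the law given $X\in t$, and let $\xi'$ be a copy of $\xi$ independent of $X$. Given $X_B$, the probability of going right is $q(\xi)$. Hence $\bar q=E_tq(\xi)$, $E_tv(\xi)\le\bar v$, and
$$\operatorname{Cov}_t(f,1_{t_R})=E_t\big[f\,(q(\xi)-q(\xi'))\big].$$
For $a,b\in\mathbb R$ and $\ell=L(a)-L(b)$, we have
$$q(a)-q(b)=2\sqrt{v(a)v(b)}\,\sinh(\ell/2)=\sqrt{v(a)v(b)}\,\big[L'(a)(a-b)+r(a,b)\big],$$
where the last equality defines $r$. This splits the covariance into a main term and a remainder.

*Main term.* It equals $E_t[f\sqrt{v(\xi)}\,L'(\xi)\,\eta(\xi)]$, where
$$\eta(a)=E_t\big[\sqrt{v(\xi')}\,(a-\xi')\big]=(E_t\sqrt v)(a-E_t\xi)-\operatorname{Cov}_t(\sqrt v,\xi).$$
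The cell $t$ is convex, so $\operatorname{Var}_t\xi\le s^2$. Thus
$$E_t\eta(\xi)^2\le\big[(E_t\sqrt v)^2+\operatorname{Var}_t\sqrt v\big]\operatorname{Var}_t\xi\le\bar vs^2.$$
By Cauchy–Schwarz, the main term is at most $s\,(\bar v\,E_t[f^2F_t(\xi)])^{1/2}$ in absolute value.

*Remainder.* Let $\delta=|a-b|$. Integrals below run over the segment between $a$ and $b$, and $L^*$ is the maximum of $|L'|$ on it. We have
$$|2\sinh(\ell/2)-\ell|\le\ell^2e^{|\ell|/2},\qquad \ell^4\le\delta^3\!\int L'^4,\qquad \big(\ell-L'(a)(a-b)\big)^2\le\delta^3\!\int L''^2.$$
As $|\ell|\le\delta L^*$, it follows that
$$r(a,b)^2\le2\delta^3e^{\delta L^*}\int(L'^4+L''^2).$$
Let $z$ be any point of the segment. Since $|(\log v)'|\le|L'|$, we have $v(a)\le v(z)e^{\delta L^*}$. Since $|L''|\le1$,
$$2\delta L^*\le2\delta|L'(z)|+2\delta^2\le L'(z)^2/128+130\,\delta^2.$$
Consequently,
$$v(a)\,r(a,b)^2\le2\delta^3e^{130\delta^2}\int H_t\le\frac{2\delta^3e^{130\delta^2}}{\gamma(\delta)}\,\tilde H_t(a)\le\omega(\delta)\,\tilde H_t(a),$$
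where $\omega(\delta)=8\sqrt{2\pi}\,s\,\delta^3e^{\delta^2/(16s^2)}$. The last step uses $130\le1/(32s^2)$.

By (2), given $X\in t$, the probability that $|\xi-\xi'|\ge u$ is at most $2e^{-u^2/(4s^2)}$. Hence $E_t\,\omega(|\xi-\xi'|)\le C_3^2s^4$. By Cauchy–Schwarz and the independence of $\xi'$, the remainder is at most
$$C_3s^2\,E_t\big[f^2\tilde H_t(\xi)\,v(\xi')\big]^{1/2}\le C_3s^2\big(\bar v\,E_t[f^2\tilde H_t(\xi)]\big)^{1/2}$$
in absolute value. Multiplying both bounds by $\sqrt{p(t)/\bar v}$ and using (1) proves the lemma. ∎

### B.3 Summation and sharpness

Suppose $s\le1/100$. Conditioning on $X_B$ and applying Lemma 7 with $a=\xi$, we get
$$\sum_{j(t)\in A}E[1_tf^2F_t(\xi)]=E\Big[f^2\sum_{t\in\mathcal N_{X_B}}P_\xi(J_t)F_t(\xi)\Big]\le\operatorname{Var}f.$$
In the same way,
$$\sum_{j(t)\in A}E[1_tf^2\tilde H_t(\xi)]\le C_1\operatorname{Var}f\int e^{u^2/2}\gamma(u)\,du\le2C_1\operatorname{Var}f.$$
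Lemma 8 and Minkowski's inequality now give
$$\operatorname{Imp}(X_A)\le(s+C_4s^2)^2\operatorname{Var}f\le(R^2+CR^3)\operatorname{Var}f.$$
If $s>1/100$, then $R$ is bounded below. The same conclusion follows from $\operatorname{Imp}(X_A)\le\operatorname{Var}f$ after enlarging $C$.

Sharpness is trivial when $R=0$. Otherwise, in (a) take $f=E[X_m\mid X_{-m}]$ and grid trees with $X_m$ first. In (b) take $f=X_m$ and grid trees with $X_m$ last. In both cases the limit is $R^2\operatorname{Var}f$. ∎

## C Proof of Corollary 2

Consider one tree. Let $g=E[f\mid X_{-m}]$. By Theorem 1(a),
$$\|\Pi_mf\|\le\|f-g\|+\|\Pi_mg\|\le\sqrt{S_m^{\rm tot}}+\varepsilon_m\|f\|.$$

Now let $h=E[f\mid X_m]$, and write $f=\Pi_mf+\Pi_{-m}f+f_0$, where $\|f_0\|^2=\operatorname{Res}$. By Theorem 1(b),
$$S_m=\langle\Pi_mf,h\rangle+\langle f,\Pi_{-m}h\rangle+\langle f_0,h\rangle\le\big(\|\Pi_mf\|+\varepsilon_m\|f\|+\sqrt{\operatorname{Res}}\big)\sqrt{S_m}.$$
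This gives the lower bound. The upper bound passes to forests directly, and the lower bound by concavity of the square root.

For optimality when $R>0$, take $f=E[X_m\mid X_{-m}]$, so that $S_m=R^2\operatorname{Var}f$ and $S_m^{\rm tot}=0$. Use grid trees with $X_m$ first for the upper bound, and with $X_m$ last for the lower bound. When $R=0$, take $f=X_m$. ∎

## D Proof of Theorem 3

We may take $f$ nondecreasing and right-continuous, so that $df$ is a positive measure. We construct a potential that splits on $X_{-m}$ cannot decrease, and that a split on $X_m$ decreases by at most its weighted impurity decrease. It is a modification of the Helffer–Sjöstrand (1994) representation of the variance.

Write $t=\{X_m\in I_t,\ X_{-m}\in J_t\}$. With $\varphi$ the standard normal density, let
$$\mu_t(x)=\varphi(x)\,P(X_{-m}\in J_t\mid X_m=x),\qquad x\in\mathbb R.$$
This is a positive mixture of normal densities of variance $\sigma^2$. So $\mu_t(x)e^{x^2/(2\sigma^2)}$ is smooth and log-convex, and $\kappa_t:=-(\log\mu_t)''\le\sigma^{-2}$.

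Call $w$ *admissible for $t$* if it is Lipschitz, has bounded support and vanishes outside the interior of $I_t$. Define
$$\Phi_t(w)=2\int w\mu_t\,df-\int\big(w'^2+\sigma^{-2}w^2\big)\mu_t\,dx,\qquad \mathcal L(t)=\sup_{w\text{ admissible}}\Phi_t(w).$$
Put $W=w\mu_t$ and $g=-W'/\mu_t$, so that $\int g\mu_t=0$. Integration by parts gives $\int W'^2/\mu_t=\int(w'^2+\kappa_tw^2)\mu_t$. Therefore
$$\Phi_t(w)=\Psi_t(W)-\int(\sigma^{-2}-\kappa_t)\frac{W^2}{\mu_t},\tag{5}$$
where
$$\Psi_t(W)=2\int W\,df-\int\frac{W'^2}{\mu_t}=\int_{I_t}(2fg-g^2)\mu_t.\tag{6}$$

*Leaves.* The term subtracted in (5) is nonnegative, and $g$ has mean zero. Hence $\mathcal L(t)\le p(t)\operatorname{Var}_tf$.

*Root.* Here $\kappa_t=1$, so $\Phi_t(\sigma^2w)\ge\sigma^2\Psi_t(W)$. Every smooth, compactly supported, centered $g$ arises from an admissible $w$, and such $g$ are dense among centered functions in $L^2(\varphi)$. Thus $\mathcal L(\text{root})\ge\sigma^2\operatorname{Var}f$.

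*Splits on $X_{-m}$.* The interval is unchanged and $\mu_t=\mu_{t_L}+\mu_{t_R}$. So $\Phi_t=\Phi_{t_L}+\Phi_{t_R}$, and $\mathcal L(t)\le\mathcal L(t_L)+\mathcal L(t_R)$.

*Splits on $X_m$.* Let $x_0$ be the threshold. The node and its children share the same $\mu=\mu_t$. Take an admissible $w$. We may assume $w\ge0$, since $\Phi_t(|w|)\ge\Phi_t(w)$. Define $h=0$ outside $I_t$, and on $I_t$ let
$$h(x)=\begin{cases}P(X_m\le x\mid X\in t_L),&x\le x_0,\\ P(X_m\ge x\mid X\in t_R),&x\ge x_0.\end{cases}$$
Set $W_0=W(x_0)h$. By Fubini's theorem, $\int h\,df=E_{t_R}f-E_{t_L}f$, so (6) holds for $W_0$ even if its support is unbounded.

On each child, $g_0=-W_0'/\mu$ is constant and equal to the mean of $g$. Thus $g_0$ is a multiple of $\psi_t$ on $t$, and it is orthogonal to $g-g_0$. By (6),
$$\Psi_t(W)=\Psi_t(W_0)+\Psi_t(W-W_0)\le\langle f,\psi_t\rangle^2+\Psi_t(W-W_0).$$
Let $\tilde W=(W-W_0)_+$. Since $df\ge0$, and taking a positive part does not increase the absolute value of a derivative, $\Psi_t(\tilde W)\ge\Psi_t(W-W_0)$. Since $0\le\tilde W\le W$, the term subtracted in (5) is no larger for $\tilde W$ than for $W$. Hence
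$$\Phi_t(w)\le\langle f,\psi_t\rangle^2+\Phi_t(\tilde W/\mu).$$
The function $\tilde W/\mu$ vanishes at $x_0$, so its two pieces are admissible for the two children. We conclude that
$$\mathcal L(t)\le\langle f,\psi_t\rangle^2+\mathcal L(t_L)+\mathcal L(t_R).$$

Summing over the tree gives $\sigma^2\operatorname{Var}f\le\operatorname{Imp}(X_m)+\operatorname{Res}$. The right side equals $\operatorname{Var}f-\operatorname{Imp}(X_{-m})$, which proves the theorem. ∎

## E Proof of Theorem 4

The case $R=0$ follows from Theorem 1, so assume $R>0$ and $\operatorname{Var}f=1$. Choose independent standard normal coordinates $U_0,\dots,U_{p-1}$ such that $U=(U_1,\dots,U_{p-1})$ is an invertible linear image of $X_{-m}$, and
$$X_m=RU_1+\sigma U_0,\qquad f=\alpha U_1+\theta U_2,\qquad\alpha^2+\theta^2=1.$$
If $p=2$, take $\theta=0$ and $d_2=0$ below.

For a node $t$ splitting on $X_m$, write $d_i=\langle U_i,\psi_t\rangle$, $d_U=(d_1,\dots,d_{p-1})$ and $d_X=\langle X_m,\psi_t\rangle=Rd_1+\sigma d_0$.

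**A constraint at each node.** The node restricts $U$ to a convex set $G$. Given $X\in t$ and $X_m=z$, the density of $U$ is proportional to
$$1_G(u)\exp\big(-u^\top Qu/2+Rzu_1/\sigma^2\big),\qquad Q=I+s^2e_1e_1^\top.$$
Its covariance satisfies $0\preceq\Gamma(z)\preceq Q^{-1}$, and the derivative of its mean with respect to $z$ is $(R/\sigma^2)\Gamma(z)e_1$.

Draw $z_L\le z_R$ independently from the laws of $X_m$ in the two children. Integrate this derivative from $z_L$ to $z_R$, take expectations and use (1). The result is
$$d_U=(R/\sigma^2)\,d_X\,\bar\Gamma e_1,$$
where $\bar\Gamma$ is a weighted average of the matrices $\Gamma(z)$. Since $0\preceq\bar\Gamma\preceq Q^{-1}$, we have $\bar\Gamma Q\bar\Gamma\preceq\bar\Gamma$. The same matrix argument underlies the ellipsoid bounds of Chamberlain and Leamer (1976). It yields $d_U^\top Qd_U\le(R/\sigma^2)d_Xd_1$, which simplifies to
$$|d_U|^2\le s\,d_0d_1.\tag{7}$$

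**Summing the constraints.** Let $\lambda=\max(2\sigma^2,\theta^2)$, and define on $\mathbb R^3$ the quadratic form
$$M(x)=(\alpha x_1+\theta x_2)^2+\lambda\,(s\,x_0x_1-x_1^2-x_2^2).$$
Let $\mathcal B$ be the sum of $dd^\top$ over the nodes splitting on $X_m$, where $d=(d_0,d_1,d_2)$. Bessel's inequality gives $0\preceq\mathcal B\preceq I$, and (7) gives $\operatorname{Imp}(X_m)\le\operatorname{tr}(M\mathcal B)$. So the importance is at most the sum of the positive eigenvalues of $M$.

Since $\lambda\ge\theta^2$, the form $M$ is nonpositive on the plane $x_1=0$. It therefore has at most one positive eigenvalue, and it remains to show that $M(x)\le R^2|x|^2$.

Put $k=\lambda^2/(4\sigma^2)$. Then $\lambda s\,x_0x_1\le R^2x_0^2+kx_1^2$. It suffices to show that the form $(\alpha x_1+\theta x_2)^2+kx_1^2$ has largest eigenvalue at most $R^2+\lambda$. This form is nonnegative, with trace $1+k$ and determinant $k\theta^2$.

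If $\lambda=2\sigma^2$, the trace is $1+\sigma^2=R^2+\lambda$, and we are done.

Otherwise $\lambda=\theta^2\in(2\sigma^2,1]$. The characteristic polynomial $\chi(\tau)=\tau^2-(1+k)\tau+k\lambda$ satisfies $\chi(1)\le0$. As $R^2+\lambda>1$, it is enough to check $\chi(R^2+\lambda)\ge0$. This inequality is equivalent to
$$4\sigma^2\,(1+R^2/\lambda)(1-\sigma^2/\lambda)\ge R^2.$$
The left side is concave in $1/\lambda$, so we check the endpoints. At $\lambda=2\sigma^2$ it equals $R^2+2\sigma^2$. At $\lambda=1$ it equals $4(1-R^4)R^2$, which is at least $R^2$ because $R^4\le3/4$. ∎

## F Proof of Theorem 5

Fix a nonempty proper subset $A$ of $V$; the bound is immediate for the other two subsets. Let $B=V\setminus A$ and $f_A=E[f\mid X_A]$. The Gaussian regression formula gives
$$f-f_A=\sum_{j\in B}c_j\,(KX)_j,\qquad c=K_{BB}^{-1}\beta_B.$$
A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence all $c_j\ge0$.

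Let $t=\prod_iI_i$ be a node split by the test $X_m>x_0$, with $m\in A$. We claim that
$$\operatorname{Cov}_t\big((KX)_j,\,1_{X_m>x_0}\big)\le0\qquad\text{for all }j\in B.\tag{8}$$
In the density of $X$ given $t$, replace the factor $1_{I_j}(x_j)$ by $e^{-\zeta(x_j)}$, where $\zeta(x)=n\operatorname{dist}(x,I_j)^2$. Under the new law, integration in $x_j$ gives
$$E\big[(KX)_j+\zeta'(X_j)\mid X_{-j}\big]=0.$$
Since $m\ne j$ and $\zeta'$ is nondecreasing, association yields
$$\operatorname{Cov}\big((KX)_j,1_{X_m>x_0}\big)=-\operatorname{Cov}\big(\zeta'(X_j),1_{X_m>x_0}\big)\le0.$$
Letting $n\to\infty$ proves (8) by dominated convergence.

Association also gives $\operatorname{Cov}_t(f,1_{X_m>x_0})\ge0$. With (1) and (8), we obtain
$$0\le\langle f,\psi_t\rangle\le\langle f_A,\psi_t\rangle\qquad\text{whenever }j(t)\in A.$$
Squaring and summing gives $\operatorname{Imp}(X_A)\le\|\Pi_Af_A\|^2\le S(A)$.

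Let $\mathcal P$ be the set defined by the constraints in the statement. We have shown that every attainable vector lies in $\mathcal P$. Mixtures of grid trees attain every point of $\operatorname{conv}\{x^\pi\}$. It remains to prove $\mathcal P\subseteq\operatorname{conv}\{x^\pi\}$, for which we use the greedy argument of Edmonds (1970).

Given $w\in\mathbb R^p$, choose $\pi$ with $w_{\pi_1}\ge\dots\ge w_{\pi_p}$. For $x\in\mathcal P$,
$$w^\top x=\sum_{k<p}(w_{\pi_k}-w_{\pi_{k+1}})\sum_{i\le k}x_{\pi_i}+w_{\pi_p}S(V)\le w^\top x^\pi.$$
So no hyperplane separates $x$ from $\operatorname{conv}\{x^\pi\}$.

Finally, the constraints for $\{m\}$ and its complement give $S_m^{\rm tot}\le x_m\le S_m$. Orderings with $m$ last and first attain the two endpoints. ∎

## G Proof of Proposition 6

(i) Take $f=\operatorname{sign}(X_1)1_{|X_1|>h}$. Split the root by $|X_1|>h$, and split the child where this holds by $X_2>0$. Then
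$$\frac{\operatorname{Imp}(X_2)}{\operatorname{Var}f}=E\big[\operatorname{sign}(X_1X_2)\ \big|\ |X_1|>h\big]^2,$$
which tends to $1$ as $h\to\infty$.

(ii) Let $\varsigma=\operatorname{sign}(X_1)$. In the limit of fine grids,
$$\operatorname{Imp}(X_2)=E\operatorname{Var}\big(E[f\mid X_2,\varsigma]\ \big|\ \varsigma\big).$$
The function $g_\varsigma(z)=E[X_1\mid X_2=z,\varsigma]$ satisfies
$$g_\varsigma'(z)/\rho=\operatorname{Var}(X_1\mid X_2=z,\varsigma)/(1-\rho^2).$$
This ratio lies in $[0,1]$ and tends pointwise to $1-2/\pi$ as $\rho\to0$. The density of $X_2$ given $\varsigma$ is at most $2\varphi$ and tends to $\varphi$.

In the two examples, $E[f\mid X_2=z,\varsigma]$ equals $\varsigma g_\varsigma(z)$ and $g_\varsigma(z)-\rho z/2$ respectively. Dominated convergence gives the stated equivalents.

For $f=|X_1|$, the sequential values are $0$ and $S_2$. Conditioning on $X_2$ multiplies the Hermite coefficient of degree $k$ by $\rho^k$, and $f$ is even, so $S_2\le\rho^4\operatorname{Var}f$. For $f=X_1-\rho X_2/2$, the sequential values are $\rho^2/4$ and $\rho^2(1-\rho^2)/4$. ∎

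## H Generalization to other impurity measures and marginals

**Gini impurity.** For a categorical output, the Gini index is the sum over classes of the variances of the class indicators. Let $f$ be the vector of conditional class probabilities, and read each variance as a sum over classes. Applying Theorem 1 to each coordinate gives its upper bounds for the Gini importance, with the same constant. The inequalities of Corollary 2 then follow as in Appendix C, in the space of vector-valued functions.

**Gaussian copulas.** Suppose that $X_j=g_j(\tilde X_j)$, where $\tilde X\sim N(0,\Sigma)$ and each $g_j$ is monotone. This allows arbitrary continuous or ordinal marginals. Up to a null set, a threshold split on $X_j$ is a threshold split on $\tilde X_j$, and a function of $X_A$ is a function of $\tilde X_A$. The inequalities of Theorem 1, Corollary 2 and Theorem 3 therefore hold for $X$, with $R_m$ computed from $\Sigma$.
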